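# The Limit Distribution of Late Output: What Apparently "Undefined" Runs of a Universal Machine Finally Print

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal monotone machine $M$ is running on random bits. At time $t$ it has printed the string $x$ and nothing more. An experimenter who stops here records the next symbol as "undefined", yet some of these runs will print again. Let $Q_{x,t}(z)$ be the probability that such a late run continues with the string $z$.

We prove that $Q_x(z)=\lim_{t\to\infty}Q_{x,t}(z)$ exists, and that for nonempty $z$

$$c\,P^H(z)\ \le\ Q_x(z)\ \le\ C\,f(|z|)\,P^H(z).$$

$P^H$ is the universal distribution of a machine with an oracle for the halting problem.

$f$ is any computable, nondecreasing, positive integer function with $\sum_n 1/f(n)<\infty$. If the sum diverges, the upper bound fails for every $C$.

The positive constants $c$ and $C$ do not depend on $z$. "Universal" means that $M$ imitates every monotone machine when given a suitable input prefix.

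So, in the limit, late runs predict every source computable from the halting problem. They also predict, with finite total error, a sequence that is not computable from the halting problem.

## Introduction:

The universal probability $P(x)$ is the probability that a universal monotone machine with random input prints an output beginning with $x$. Some runs print $x$ and then nothing. Solomonoff (Sol 08) showed that, for data from a computable source, the conditional probabilities of this "undefined" outcome have a finite expected sum.

Anyone who actually generates the distribution must give up on each run at some time $t$. The runs recorded as undefined then include runs that are merely late. These late runs are the whole difference between the universal distribution and its time-limited approximation. We ask what they print.

For an arbitrary machine there need be no stable answer. Suppose a machine reads its input up to the first 1 and prints the parity of that position. Among its late runs, the probability of a 0 alternates forever between $1/3$ and $2/3$.

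For a universal machine there is a limit, and it is close to the universal distribution one Turing jump higher. The proof of convergence extends a theorem of Barmpalias and Lewis-Pye (BL 17). The appendix gives our conventions and states the known results that we use, as Facts A–D.

## Section I

Let $M$ be universal and let $x$ be a binary string. For nonempty $z$, put

$$Q_{x,t}(z)=\frac{\Pr[\text{the output at time } t \text{ is } x,\text{ and the final output begins with } xz]}{\Pr[\text{the output at time } t \text{ is } x,\text{ and another symbol is printed later}]}.$$

For the empty string $\Lambda$, put $Q_{x,t}(\Lambda)=1$. Let $H$ be the halting set. We prove five statements.

**Convergence.** The denominator is positive for large $t$, and for every $z$

$$Q_x(z)=\lim_{t\to\infty}Q_{x,t}(z)\quad\text{exists.}\tag{1}$$

The limit depends only on what $M$ prints on each input, and not on how long it takes.

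**Dominance.** There is $c>0$, depending on $M$ and $x$, such that for all $z$

$$Q_x(z)\ge c\,P^H(z).\tag{2}$$

**Invariance.** If $\tilde Q_{\tilde x}$ comes from another universal machine and another string, there is $C$ such that for all $z$

$$C^{-1}\le Q_x(z)/\tilde Q_{\tilde x}(z)\le C.\tag{3}$$

**The exact excess over $P^H$.** For every computable, nondecreasing, positive integer function $f$,

$$\sup_{z\ne\Lambda}\frac{Q_x(z)}{f(|z|)\,P^H(z)}<\infty\quad\Longleftrightarrow\quad\sum_{n\ge1}\frac1{f(n)}<\infty.\tag{4}$$

**A sequence beyond the oracle.** There is an infinite sequence $X$, not computable from $H$, with

$$\inf_n Q_x(X_1\cdots X_n)>0.\tag{5}$$

We begin with a limit law for the tails of series. Fix a Martin-Löf random real $\Omega\in(0,1)$ that is the limit of a computable sequence of dyadic rationals $0=\Omega_0<\Omega_1<\cdots$. Chaitin's halting probability will do. Write $\epsilon_t=\Omega-\Omega_t$.

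If $\alpha$ is the limit of a computable nondecreasing sequence of rationals $\alpha_t$, Fact A says that

$$\partial\alpha=\lim_t\,(\alpha-\alpha_t)/\epsilon_t$$

exists, is finite, and depends only on $\alpha$. Clearly $\partial$ is additive and nonnegative on such reals.

We need this convergence for series whose terms are themselves only approximable. If $a(1),a(2),\dots$ are nonnegative and uniformly lower semicomputable, with sum at most 1, then

$$\lim_{t\to\infty}\frac1{\epsilon_t}\sum_{s>t}a(s)=\inf_n\ \partial\Big(\sum_{s>n}a(s)\Big).\tag{6}$$

**To prove (6):** Choose computable rational approximations $a_r(s)$, nondecreasing in $r$, with $a_r(s)=0$ for $r\le s$. For $r>s$, regard $a_r(s)-a_{r-1}(s)$ as the weight of a *lump*. This lump has *index* $s$, *date* $r$, *position* $\Omega_r$ and *lag* $\Omega_r-\Omega_s$.

Let $W_n(t)$ be the weight of the lumps with index $>n$ and date $>t$. By Fact A,

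$$W_n(t)/\epsilon_t\to d_n=\partial\Big(\sum_{s>n}a(s)\Big).$$

For $t\ge n$ we have $W_n(t)=\sum_{s>t}a(s)+B(n,t)$, where $B(n,t)$ is the weight of the lumps with $n<\text{index}\le t<\text{date}$. So it is enough to show

$$\inf_n\ \limsup_t\ B(n,t)/\epsilon_t=0.\tag{7}$$

Suppose the left side exceeds $2\delta$, with $\delta>0$ rational. Choose a rational $\eta\in(0,1)$ with $d_0\eta<\delta$.

Given $t$, let $t'$ be the last stage with $\Omega_{t'}\le\Omega_t+\eta\epsilon_t$. The lumps with dates in $(t,t']$ weigh

$$W_0(t)-W_0(t')=d_0(\epsilon_t-\epsilon_{t'})+o(\epsilon_t),$$

which is less than $\delta\epsilon_t$ for large $t$. Discard them from $B(n,t)$. For every $n$, there remain arbitrarily large $t$ for which lumps of total weight $>\delta\epsilon_t$ have positions in $(\Omega_t,\Omega)$ and lags in $(\eta\epsilon_t,\epsilon_n)$.

Consider two grids. At level $k\ge0$, their cells are the open intervals between consecutive points of $2^{-k}\mathbb Z$ and of $\frac13+2^{-k}\mathbb Z$, respectively. A point of one of these sets is at distance at least $2^{-k}/3$ from the other set. So if $2^{-k}/6\le\epsilon_t<2^{-k}/3$, then $[\Omega_t,\Omega]$ lies inside a level $k$ cell of at least one grid.

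Put $\gamma=\min(\delta,\eta)/6$. For $j<k$, call a level $k$ cell $I$ *$j$-heavy* if the lumps with position in $I$ and lag in $(\gamma2^{-k},\gamma2^{-j}]$ weigh more than $\gamma|I|$. A $j$-heavy cell is also $j'$-heavy for $j'\le j$.

Given $j$, take $n$ with $\epsilon_n\le\gamma2^{-j}$. The lumps found above show that $\Omega$ lies in a $j$-heavy cell. One of the grids supplies such cells for infinitely many $j$, hence for all $j$. We keep that grid.

For $\xi\in(0,1)$, let $N(\xi)$ be the supremum of the numbers $m$ for which there are levels $0=k_0<k_1<\dots<k_m$ such that, for each $i\geq1$, $\xi$ lies in a $k_{i-1}$-heavy cell of level $k_i$. Heaviness is an enumerable condition, so $N$ is lower semicomputable. Also $N(\Omega)=\infty$.

We bound the integral of $N$. By the monotonicity of heaviness, a longest sequence of levels is obtained by always taking the least possible next level. These choices, down to level $k$, depend only on the level $k$ cell. They therefore select a family $\mathcal G$ of cells, each with its own range of lags, and $N(\xi)$ counts the members of $\mathcal G$ containing $\xi$.

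The members of $\mathcal G$ containing a given position are nested, and their ranges of lags are disjoint. So each lump is counted toward the heaviness of at most one member. Hence

$$\int_0^1N(\xi)\,d\xi\le\sum_{I\in\mathcal G}|I|\le1/\gamma.$$

By Fact B, $N(\Omega)$ is finite. This contradiction gives (7), and with it (6).

**To prove (1), (2) and (3):** A *stopping time* $T$ assigns to each input a positive integer or $\infty$, in such a way that $\{T=s\}$ is a finite union of cylinders computable from $s$. Let $E$ be an effectively open set of inputs. Applying (6) to $a(s)=\Pr[T=s,\ E]$ gives

$$D(T,E):=\lim_t\frac{\Pr[t<T<\infty,\ E]}{\epsilon_t}=\inf_n\ \partial\Pr[n<T<\infty,\ E].\tag{8}$$

This number depends on $T$ only through the set $\{T<\infty\}$. To see this, let $T'$ be finite on the same inputs. By compactness, for each $n$ there is $n'$ with $\{T\le n\}\subseteq\{T'\le n'\}$. Then

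$$\Pr[n<T<\infty,\ E]=\Pr[n'<T'<\infty,\ E]+\Pr[T>n,\ T'\le n',\ E].$$

All three sets are effectively open. Applying $\partial$ gives $D(T,E)\ge D(T',E)$, and the reverse inequality follows by symmetry.

Now let $V$ be any monotone machine, and let $T_i$ be the time at which it prints its $i$th symbol. Put $i=|x|$. For nonempty $z$, let $E$ be the event that the output begins with $xz$. The numerator in the definition of $Q_{x,t}(z)$, formed for $V$ and divided by $\epsilon_t$, tends to

$$R^x_V(z)=D(T_{i+1},E)-D(T_i,E).$$

The second term is omitted when $i=0$. By the preceding paragraph, $R_V^x$ does not depend on the speed of $V$.

Suppose $M$ imitates $V$ after the prefix $p$. Counting only the inputs that begin with $p$ gives

$$R^x_M(z)\ge2^{-|p|}R^x_V(z).\tag{9}$$

Write $R=R_M^\Lambda$. If $V$ prints $x$ and then imitates $M$, then $R^x_V=R$. If $V$ imitates $M$ but prints only what follows an initial $x$, then $R^\Lambda_V\ge R^x_M$. So (9) shows that $R^x_M$ and $R$ agree within constant factors. It also shows that the functions $R$ of two universal machines agree within constant factors.

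For lower bounds on $R$ we use *waiting machines*. Such a machine treats its odd-numbered input bits as the binary digits of a uniform random real $\xi$. It keeps the even-numbered bits for other random choices. It first searches, taking at least $r$ steps, for the stage $r=r(\xi)$ with $\Omega_{r-1}\le\xi<\Omega_r$. Only then does it start to print.

The event $t<r<\infty$ is the event $\Omega_t\le\xi<\Omega$, which has probability $\epsilon_t$. So for every waiting machine $V$, (9) gives a constant $c_V>0$ with

$$R(z)\ge c_V\,\liminf_t\ \Pr[\text{the output of } V \text{ begins with } z\mid\Omega_t\le\xi<\Omega].\tag{10}$$

Let $H_r$ be the finite part of $H$ enumerated by stage $r$. Let $V$, having found $r$, run the universal oracle machine with oracle $H_r$ on fresh random bits. Each computation that prints $z$ with oracle $H$ asks finitely many questions, so $\liminf_rP^{H_r}(z)\ge P^H(z)$. Then (10) gives $R(z)\ge c_VP^H(z)$.

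In particular $R_M^x(0)+R_M^x(1)>0$. Hence, for nonempty $z$,

$$Q_x(z)=\frac{R^x_M(z)}{R^x_M(0)+R^x_M(1)},$$

and (1), (2) and (3) follow. It is now enough to prove (4) and (5) with $R$ in place of $Q_x$.

**To prove (4) when the sum converges:** Give each run of $M$ with $T_1<\infty$ the position $\Omega_{T_1}$. For an event $E\subseteq\{T_1<\infty\}$, put

$$h(\xi,E)=\min\Big(1,\ \sup_{I\ni\xi}\frac{\Pr[E,\ \Omega_{T_1}\in I]}{|I|}\Big),$$

where $I$ ranges over open intervals with rational endpoints. Write $h(\xi,z)$ when $E$ is the event that the output begins with $z$. This function of $\xi$ is lower semicomputable, uniformly in $z$.

Take $I=(\Omega_t,q)$, let $q$ decrease to $\Omega$, and then let $t\to\infty$. This gives

$$h(\Omega,z)\ge\min(1,R(z)).\tag{11}$$

By Fact C, the set where $h(\xi,E)>v$ has measure at most $2\Pr[E]/v$. Integrate this over $2^{-n-1}\le v\le1$, and use the trivial bound for smaller $v$. We get

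$$\int_0^1h(\xi,E)\,d\xi\le2^{-n-1}+2(n+1)\ln2\cdot\Pr[E].\tag{12}$$

For $n\ge1$, partition $\{T_1<\infty\}$ according to the final output, cut off after $n$ symbols. There are fewer than $2^{n+1}$ parts. Let $G_n(\xi)$ be the sum of $h(\xi,E)$ over these parts. By (12),

$$\int_0^1G_n\le1+2(n+1)\ln2\le4n.$$

The function $h$ is subadditive in $E$. So $\sum_{z\in A}h(\xi,z)\le G_n(\xi)$ for every prefix-free set $A$ of nonempty strings of length at most $n$.

Now define

$$\nu(\xi,w)=\sup_A\ \sum_{z\in A}\frac{h(\xi,z)}{f(|z|)},$$

where $A$ ranges over finite prefix-free sets of nonempty strings that begin with $w$. This function is lower semicomputable, and $\nu(\xi,w)\ge\nu(\xi,w0)+\nu(\xi,w1)$. Splitting $A$ by the ranges $2^i\le|z|<2^{i+1}$ gives

$$\int_0^1\nu(\xi,\Lambda)\,d\xi\le\sum_{i\ge0}\frac{4\cdot2^{i+1}}{f(2^i)}.$$

The right side is finite by Cauchy's condensation test. By Fact B, $\nu(\Omega,\Lambda)$ is finite.

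Since $H$ computes $\Omega$, a positive multiple of $\nu(\Omega,\cdot)$ is a semimeasure that is lower semicomputable relative to $H$. Fact D and (11) give

$$\frac{\min(1,R(z))}{f(|z|)}\le\nu(\Omega,z)\le C\,P^H(z).$$

As $R$ is bounded by $R(0)+R(1)$, this is the required bound.

**Two tools.** The remaining proofs use something a late run has besides a large stage number: its own random real $\xi$ is close to $\Omega$.

Let $s(r)$ be a computable, nondecreasing, positive integer function, and fix $b\geq1$. Let $\xi$ be uniform on $[\Omega_t,\Omega)$. Consider the block of $b$ digits of $\xi$ that follows place $s(r(\xi))$.

(a) *If $s$ is bounded, then for large $t$ the block equals the block of $\Omega$ that follows place $\lim_r s(r)$.*

(b) *If $s$ is unbounded, the distribution of the block tends to the uniform one as $t\to\infty$.*

Part (a) holds because $\Omega$ is irrational.

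For (b), the points $\xi$ with $s(r(\xi))=m$ form an interval. Apart from end pieces of total length at most $2\cdot2^{-m}$, it is a union of dyadic intervals of length $2^{-m}$. On each of these the block is exactly uniform. The end pieces for all $m\ge s(t)$ have total length at most $4\cdot2^{-s(t)}$. Finally, $2^{-s(t)}/\epsilon_t\to\partial1=0$, by Fact A applied to the approximations $1-2^{-s(t)}$.

The second tool connects this dichotomy to $H$. Let $\Phi$ be an oracle program together with its input, and let $n\ge1$. Call stage $r$ *good* for $(\Phi,n)$ if

- $r>n$,
- $\Phi$ with oracle $H_r$ halts in some number $m\le r$ of steps, and
- $H_r$ and $H_{r-1}$ agree below $n+m$.

Let $\sigma(\Phi,n,r)$ be the last stage $\le r$ that is not good. It is computable and nondecreasing in $r$.

Throughout a run of consecutive good stages, the computation is the same and the oracle below $n+m$ does not change. So $\sigma(\Phi,n,r)$ is bounded in $r$ exactly when $\Phi$ halts with oracle $H$.

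**To prove (4) when the sum diverges:** For $j\ge1$, let $S_j$ be the set of strings $w$ such that

$$P^H(wa)>\frac{4^{-j}}{f(|w|+1)}\quad\text{for both } a=0 \text{ and } a=1.$$

No infinite sequence has all its prefixes in $S_j$. Otherwise the strings that branch off it would form a prefix-free set of infinite $P^H$-weight.

Membership in $S_j$ is enumerable relative to $H$. So we can compute from $j,w$ a program $\Phi_{j,w}$ that halts with oracle $H$ exactly when $w\in S_j$.

Consider the following waiting machine. After finding $r$, it chooses $j$ with probability $2^{-j}$. Whenever its output so far is $w$, it prints the digit of $\xi$ that follows place $\sigma(\Phi_{j,w},1,r)$.

Fix $j$ and start with $w=\Lambda$. As long as $w\in S_j$, append to $w$ the digit of $\Omega$ that follows place $\lim_r\sigma(\Phi_{j,w},1,r)$. This process stops at some $w\notin S_j$.

By (a), for large $t$ all runs with this $j$ and with $\Omega_t\le\xi<\Omega$ print $w$. By (b), their next symbol is in the limit a fair coin toss. So (10) gives $R(wa)\ge c_V2^{-j-1}$ for both values of $a$.

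For at least one $a$ we have $f(|wa|)\,P^H(wa)\le4^{-j}$. For that $a$,

$$\frac{R(wa)}{f(|wa|)\,P^H(wa)}\ge c_V\,2^{j-1}.$$

Since $j$ is arbitrary, the proof of (4) is complete.

**To prove (5):** Number the output places computably by pairs $\langle e,n\rangle$ with $e,n\ge1$. Let $\Phi_{e,n}$ be the $e$th $0/1$-valued oracle program, run on input $\langle e,n\rangle$.

For a given oracle, define the *$e$-trials* $n_1<n_2<\cdots$ by

$$n_1=1,\qquad n_{k+1}=n_k+(\text{running time of }\Phi_{e,n_k}).$$

The list ends at the first divergent computation, if there is one. Whether $n$ is an $e$-trial can be decided from the oracle below $n$.

Put $b_e=e+1$ and $p_e=2^{-b_e}$. Our waiting machine, having found $r$, prints 1 in place $\langle e,n\rangle$ if

- $n$ is an $e$-trial for the oracle $H_r$, and
- the $b_e$ digits of $\xi$ that follow place $b_e\,(n+\sigma(\Phi_{e,n},n,r))$ are all 1.

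Otherwise it prints 0 there.

Fix a place, and condition on $\Omega_t\le\xi<\Omega$ with $t\to\infty$. There are three cases.

1. If $n$ is not an $e$-trial for $H$, the symbol is eventually always 0.
2. If $n$ is a trial whose computation halts with oracle $H$, then by (a) the symbol eventually has a fixed value.
3. If $n$ is a divergent trial, then by (b) the symbol is 1 with limiting probability $p_e$.

Let $X$ have the eventual value in the first two cases, and 0 in the third. The third case occurs at most once for each $e$, and $\sum_ep_e=1/2$. So (10) gives $R(X_1\cdots X_n)\ge c_V/2$ for all $n$.

Suppose the $e$th program computes $X$ from $H$. We will contradict Fact B. Drop the subscript $e$ from $b$, $p$ and $\Phi$.

Call a stage $r$ *$k$-ready* if $H_r$ has at least $k$ trials $n_1,\dots,n_k$, and $r$ is good for $(\Phi_{n_k},n_k)$. For such a stage, write $\sigma_i=\sigma(\Phi_{n_i},n_i,r)$.

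We have $\sigma_k\ge n_k$, and the oracle below $n_k$ is the same at all stages in $[\sigma_k,r]$. For $i<k$, the number $n_i$ plus the running time of $\Phi_{n_i}$ is at most $n_k$. So every stage in $(\sigma_k,r]$ is good for all the earlier trials as well. This has three consequences.

- A $k$-ready stage is $i$-ready for $i<k$.
- We have $\sigma_1\le\dots\le\sigma_k$, so the $k$ blocks of digits are disjoint and occur in order.
- The $k$-ready stages with a given pair $(n_k,\sigma_k)$ are consecutive. They share their first $k$ trials, the values computed at those trials, and the places of the blocks. We call such a set of stages a *group*.

Say that a real *passes* trial $i$ at stage $r$ if its digits would make the machine print there the value of $\Phi_{n_i}$ with oracle $H_r$.

For each $k$-ready stage $r$, take the open dyadic intervals of length $2^{-b(n_k+\sigma_k+1)}$ that meet $[\Omega_{r-1},\Omega_r)$ and pass the first $k$ trials. Let $F_k$ be the union of all these intervals, and let $F_0=(0,1)$. The sets $F_k$ are uniformly effectively open.

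With oracle $H$, every trial halts and gives the corresponding symbol of $X$. Taking $r$ large therefore shows that $\Omega\in F_k$ for every $k$.

To bound the measure $|F_k|$, fix a group. Let $J$ be the union of its intervals $[\Omega_{r-1},\Omega_r)$; this is itself an interval. Consider the open dyadic intervals of length $2^{-b(n_k+\sigma_k)}$ that meet $J$ and pass the first $k-1$ trials. The group's contribution to $F_k$ lies inside them, and fills at most the fraction $\max(p,1-p)=1-p$ of each.

At most two of these intervals are not contained in $J$. The others lie in $J\cap F_{k-1}$. Different groups have disjoint intervals $J$ and different pairs $(n_k,\sigma_k)$, with $n_k\ge k$ and $\sigma_k\ge1$. Hence

$$|F_k|\le(1-p)\,|F_{k-1}|+2\sum_{n\ge k}\sum_{\sigma\ge1}2^{-n-\sigma}=(1-p)\,|F_{k-1}|+2^{2-k}.$$

So $\sum_k|F_k|<\infty$. The number of sets $F_k$ containing $\xi$ is thus a lower semicomputable, integrable function of $\xi$ that is infinite at $\Omega$. This contradicts Fact B, and (5) follows.

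## Section 2: Some Implications and Related Work

(2) says that the limit law of late runs can be used for induction. Let $\mu$ be any measure computable from $H$. By Fact D there is a number $k$ with $P^H\ge2^{-k}\mu$.

For a sequence drawn from $\mu$, let $Q_i(u)$ be the conditional probability, under $Q_x$, that the $i$th symbol is undefined. Let $Q'$ be Solomonoff's normalization of $Q_x$. Let $Q_i'(0)$ and $\mu_i(0)$ be the conditional probabilities of a zero under $Q'$ and $\mu$. For $|z|=n$,

$$\ln\frac{\mu(z)}{Q'(z)}-\sum_{i=1}^n\ln(1-Q_i(u))=\ln\frac{\mu(z)}{Q_x(z)}\le k\ln2+\ln\frac1c.$$

Now take expectations, as in (Sol 78) and (Sol 08). The chain rule for relative entropy and Pinsker's inequality give

$$\underset{\mu}{E}\sum_{i=1}^\infty\Big[Q_i(u)+2\big(Q_i'(0)-\mu_i(0)\big)^2\Big]\le k\ln2+\ln\frac1c.\tag{13}$$

So Solomonoff's bounds on undefined output and on prediction error hold for $Q_x$ on sources as difficult as the digits of $\Omega$. This does not give an algorithm. The limit in $t$ is taken first, and we give no bound on how large $t$ must be.

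(5) says that $Q_x$ does strictly more than $P^H$. Along $X$, the sum $\sum_i\big(1-Q_x(X_i\mid X_1\cdots X_{i-1})\big)$ is finite. By Fact D, the same sum for $P^H$ is infinite. (4) measures the worst-case size of this advantage. On strings of length $n$ it is $O(n\log^2n)$, but it is not $O(n\log n)$.

The results also describe the error of the ordinary time-limited distribution. Let $P_t(x)$ be the probability that $x$ has been printed by time $t$. Fact A gives $(P(x)-P_t(x))/\epsilon_t\to\partial P(x)$, without saying how the limit varies with $x$. We find, for nonempty $x$ and with constants depending only on $M$,

$$c\,P^H(x)\le\partial P(x)\le C\,|x|^4\,P^H(x).\tag{14}$$

The left inequality holds because $\partial P(x)=D(T_{|x|},E)\ge R(x)$, where $E$ is the event that the output begins with $x$.

For the right inequality, consider a machine that reads a self-delimiting code for $n$, of probability at least $1/(2n^2)$. It then imitates $M$, withholding the output until there are $n$ symbols. By (9), $R(x)\ge c'\,\partial P(x)/|x|^2$. Now use (4) with $f(n)=n^2$.

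Thus the asymptotic relative error of $P_t(x)$ is $\epsilon_t\,P^H(x)/P(x)$, up to a factor polynomial in $|x|$. It measures how much a halting oracle would raise the probability of $x$.

The closest earlier result is Fact A, due to Barmpalias and Lewis-Pye (BL 17) and developed by Miller (Mi 17), whose notation $\partial$ we use. It compares computable approximations of real numbers. It does not directly give (1), because a run that wakes up after time $t$ may need an unbounded further time to print $z$. Equation (6) handles that delay.

It also follows from (6) that the tails $\sum_{s>t}m(s)$ of any two universal discrete semimeasures have a convergent ratio. Indeed, each such $m$ dominates $\Omega_s-\Omega_{s-1}$, so its limit in (6) is positive. These tails are also studied in (An 16) and (Vo 26). Calude and Stay (CS 08) study how rare late halting is.

The idea behind (2), that a large integer can stand in for the halting oracle, is known from the work of Muchnik (Mu 87), Vereshchagin (Ve 02) and Bienvenu et al. (BMSV 10). The last paper shows that the lower limit of the discrete universal probability of $z$, given a large integer, agrees with its $H$-relativized version within a constant factor. One might expect a constant factor for late runs too. (4) and (5) show that this is false.

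The shifted grids used for (6) and the maximal function used for (4) are standard devices of real analysis.

## Appendix: Monotone Machines and the Facts Used

A monotone machine reads its binary input from left to right, has a work tape, and appends binary symbols to its output without erasing. Inputs are fair coin tosses.

$M$ is *universal* if for every monotone machine $V$ there is a string $p$ such that, for every infinite input $\omega$, $M$ on $p\omega$ prints the same finite or infinite sequence as $V$ on $\omega$. This is the notion used in (Sol 08). Nothing is assumed about the speed of the imitation.

$P^O$ is the output distribution of a fixed universal oracle machine with oracle $O$. An oracle computation takes at least one step, and in $m$ steps it asks only about numbers below $m$.

A *semimeasure* is a nonnegative function on strings with $\nu(\Lambda)\le1$ and $\nu(w)\ge\nu(w0)+\nu(w1)$. A set is *effectively open* if it is an enumerable union of cylinders or, on the real line, of open rational intervals. A function $g$ of a real variable is *lower semicomputable* if the sets $\{g>q\}$ are effectively open, uniformly in the rational $q$.

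**Fact A** (BL 17, Mi 17). Let $\Omega_t$ be a computable increasing sequence of rationals with Martin-Löf random limit $\Omega$. Let $\alpha_t$ be a computable nondecreasing sequence of rationals with finite limit $\alpha$. Then $(\alpha-\alpha_t)/(\Omega-\Omega_t)$ has a finite limit, which is the same for all such approximations of $\alpha$.

**Fact B** (integral tests; see LV 97, Section 4.5). A nonnegative lower semicomputable function on $(0,1)$ with finite integral is finite at every Martin-Löf random real.

**Fact C** (the Hardy–Littlewood maximal inequality). Let $\rho$ be a finite measure on the line and let $v>0$. The union of the open intervals $I$ with $\rho(I)>v|I|$ has length at most $2\rho(\mathbb R)/v$.

**Fact D** (ZL 70, relativized to $H$). $P^H$ is a semimeasure that is lower semicomputable relative to $H$. Every such semimeasure is at most a constant multiple of $P^H$. If $\inf_nP^H(X_1\cdots X_n)>0$, then $X$ is computable from $H$.
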